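# The Minimum Energy of Blind Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy that $M$ wireless devices need in order to deliver the sum of their $d$-dimensional model updates to a parameter server (PS) with $K$ antennas, when the devices have no channel state information (CSI). For independent Gaussian updates and any fixed normalized distortion, we show that the minimum energy per device and per entry is

$$\Theta\left(\frac{1}{K\min\{d,\ \ln(2+M/K)\}}\right).$$

The minimum is over all codes and all bandwidths. The result holds for Rayleigh fading with arbitrary correlation in time and frequency, even if the PS has perfect CSI. Blind devices can therefore beat the Shannon limit of orthogonal access by an unbounded factor, but this factor is only logarithmic in the number of devices per antenna. The gain is achieved with sparse pulses whose senders the PS never identifies. The converse needs only one unknown sign per device. Its proof shows that the PS estimates the sum no better than if each device sent it a separate quantum state. We also obtain a lower bound on the convergence rate of blind federated learning from streaming data.

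## I. Introduction

In federated edge learning (FEEL), battery-powered devices repeatedly send model updates to a PS that needs only their sum. A multiple access channel (MAC) can form this sum over the air [2]. If the devices know their channels and align their phases, the energy required of each device falls as $1/M$. Maintaining this alignment is one of the main practical obstacles to over-the-air learning.

Amiri, Duman, Gündüz, Kulkarni and Poor [1] proposed to dispense with CSI at the transmitters (CSIT) and to rely on antennas at the PS instead. Their devices send uncoded updates, and the aggregation error vanishes as $K\to\infty$. However, the noise term in their analysis is no smaller than it would be if each device had a channel to itself. This raises the question of whether superposition can save any energy when the devices are blind.

Many other blind schemes are now available. Some refine the receiver of [1] with update selection [3]. Others encode the updates in signal energy [4]–[6] or in the occupancy of channel resources [7]. Type-based multiple access conveys a histogram of the devices' values [8], [9], and it has been combined with vector quantization and unsourced random access for FEEL [10], [11]. The optimality results in [5] and [7] concern particular families of mappings. Lower bounds for arbitrary codes are known for Gaussian channels without fading [12], [13]. They pass through the total mutual information of the channel, which does not reflect the lack of phase alignment, and in our setting that argument gives only a bound of order $1/(KM)$. Bounds for distributed estimation over digital links [14] assume that the messages of different devices do not superpose. We are not aware of a published characterization of the minimum energy of blind aggregation.

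In this paper, we determine this energy up to a factor that depends only on the distortion (Theorem 4). When $M/K$ and $d$ are large and the channel gains average out, our upper and lower bounds are explicit, and their ratio tends to two in the low-energy limit. The main step is a converse (Theorem 3) that requires no independence of the fading across channel uses. It holds even when the devices know all the channels up to one sign per device, which stays fixed during the entire transmission.

Several ingredients are borrowed. The schemes use energy detection with random phases [4], quantized type-based access [8], [10], and spherical caps as in [15]. The saving from not identifying senders is familiar from unsourced random access [16]. The converse uses the purification bound of quantum metrology [17], [18], Personick's estimator [19], and Nayak's argument for random access codes [20]. Proving a classical lower bound by way of such codes follows [21]. The new step is the reduction from a blind MAC to separate quantum links (Lemma 1). The model and the results are entirely classical.

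*Notations*: We write $[M]=\{1,\dots,M\}$ and $j=\sqrt{-1}$. The conjugate transpose is $(\cdot)^*$. The symbol $\|\cdot\|$ denotes the Hilbert space norm of a vector and the operator norm of a matrix. Real and circularly symmetric complex Gaussian laws are denoted by $\mathcal N$ and $\mathcal{CN}$. Information is measured in nats.

## II. System Model

One round of FEEL occupies $N$ channel uses, counted over all subchannels and OFDM symbols. The PS receives

$$\mathbf y_n=\sum_{m=1}^M \mathbf h_{m,n}x_{m,n}+\mathbf z_n\in\mathbb C^K,\qquad n\in[N],\tag{1}$$

where the noise vectors $\mathbf z_n\sim\mathcal{CN}(0,I_K)$ are independent. The channels $\mathbf h_m=(\mathbf h_{m,n})_{n\ge1}$ of different devices are independent Gaussian processes with $\mathbf h_{m,n}\sim\mathcal{CN}(0,I_K)$. Their correlation in $n$ is arbitrary, so fast, block and static fading are all included.

Device $m$ holds an update $\mathbf w_m\sim\mathcal N(0,I_d)$. The updates are independent, and the PS wants $\mathbf s=\sum_m\mathbf w_m$. In a *blind scheme*, the sequence $(x_{m,n})_{n\in[N]}$ is any function of $\mathbf w_m$, of private randomness, and of a random variable $U$ known to all parties. The updates, the channels, the noise and these sources of randomness are mutually independent. The estimate $\hat{\mathbf s}$ may depend on $U$, on all outputs, and on all channel gains.

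The energy and the distortion of a scheme are

$$\mathcal E=\frac1{Md}\sum_{m,n}\mathbb E|x_{m,n}|^2,\qquad D=\frac1{Md}\,\mathbb E\|\mathbf s-\hat{\mathbf s}\|^2 .$$

For $D\in(0,1)$, let $\mathcal E^*(D)$ be the infimum of the energy over all $N$ and all blind schemes with distortion at most $D$. This is an energy-distortion function in the sense of [22].

**Remark 1.** The vectors $\mathbf w_m$ model the independent fluctuations of the local updates around a known mean. Thus $D$ compares the aggregation error with the sampling noise that remains after error-free averaging. Corollary 2 makes the connection with learning precise.

Our benchmark is orthogonal access, in which each channel use is assigned in advance to one device. The posterior is then a product, so the errors of the devices add. On average a device conveys at most $K\mathcal Ed$ nats. By the Gaussian rate-distortion bound, the energy is at least

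$$\mathcal E_{\rm orth}(D)=\frac{\ln(1/D)}{2K}.\tag{2}$$

In our normalization, the unbiased estimate of [1] has error variance $M/K+1/(2K\mathcal E)$ when the PS knows the sum channel exactly [1, Appendix B]. Even after the best rescaling, it therefore needs $\mathcal E\ge(1/D-1)/(2K)\ge\mathcal E_{\rm orth}(D)$.

## III. Aggregation with Anonymous Pulses

Suppose that each device sends a pulse in only a fraction $p$ of the channel uses. The position of a pulse can then carry about $\ln(1/p)$ nats about the update. If a position has the same meaning for all devices, the PS needs only the number of pulses in each position. We give two schemes based on this observation. Neither uses CSI at the PS.

### A. Energy Measurement at the PS

Let $d\ge2$ and $0<p<1/4$. The common randomness consists of independent vectors $\mathbf a_1,\dots,\mathbf a_N$, uniform on the unit sphere of $\mathbb R^d$. If $a$ denotes one coordinate of such a vector, define $\kappa$ and $\eta$ by $\Pr\{a\ge\kappa\}=p$ and $\eta=\mathbb E[a\mid a\ge\kappa]$. With $\mathbf v_m=\mathbf w_m/\|\mathbf w_m\|$, device $m$ sends

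$$x_{m,n}=\frac{b_{m,n}\,e^{j\phi_{m,n}}}{\sqrt{Mp}},\qquad b_{m,n}=\mathbf 1\{\langle\mathbf a_n,\mathbf v_m\rangle\ge\kappa\},$$

where the phases $\phi_{m,n}$ are independent and uniform. The energy is $\mathcal E=N/(Md)$. The PS computes

$$\tilde{\mathbf s}=\frac{M\sqrt d}{N\eta}\sum_{n=1}^N\mathbf a_n(V_n-2),\qquad V_n=\frac{\|\mathbf y_n\|^2}{K}.\tag{3}$$

Define the average gains $\gamma_m=\frac1{NK}\sum_n\|\mathbf h_{m,n}\|^2$, and let $\upsilon=\frac1M\sum_m\operatorname{Var}(\gamma_m)$. We always have $\upsilon\le1/K$. If the fading is independent across channel uses, then $\upsilon=1/(NK)$.

**Theorem 1.** *Define $t_p$ by $\Pr\{\mathcal N(0,1)\ge t_p\}=2p$, and let*

$$\sigma^2=\upsilon+\frac{4+2K/(Mp)}{K\mathcal E}\left(\frac1{t_p^2}+\frac2d\right).\tag{4}$$

*The estimate $\hat{\mathbf s}=\tilde{\mathbf s}/(1+\sigma^2)$ has distortion at most $(\sigma^2+2/d)/(1+\sigma^2)$.*

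*Proof.* See Appendix A.

**Remark 2.** As $p\to0$, we have $t_p^2\sim2\ln(1/p)$. For large $d$ and $p$ somewhat above $K/M$, the second term of (4) is therefore about $2/(K\mathcal E\ln(M/K))$. The corresponding term for the scheme of [1] is $1/(2K\mathcal E)$.

### B. Pulse Counting at the PS

With few antennas and static fading, the term $\upsilon$ creates a distortion floor. The floor disappears if pulses rarely collide and the PS ignores their amplitudes.

Take a scalar quantizer with $q\ge2$ cells that are equiprobable under $\mathcal N(0,1)$, and use the conditional means as reproduction points. For $\lambda\in(0,1/3]$, let $\ell=\lceil\log_q(M/\lambda)\rceil$ and $J=q^\ell$. Each device splits its update into blocks of $\ell$ entries and pads the last block with fresh standard Gaussian variables. Quantizing a block gives a uniform label $k\in[J]$ with reproduction vector $\mathbf c_k\in\mathbb R^\ell$.

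Each block is given $J$ channel uses, which are matched to the labels by a common uniformly random permutation. A device sends one pulse of energy $P$, in the channel use of its label. The PS sets $T_k=1$ if the energy at its first antenna in the channel use of label $k$ exceeds a threshold $\kappa'$, and $T_k=0$ otherwise. It outputs $\sum_kT_k\mathbf c_k$.

**Theorem 2.** *For every $D\in(0,1)$, there are $q,\lambda,\kappa',P$, depending only on $D$, for which this scheme has distortion at most $D$ and*

$$\mathcal E\le P\left(\frac{\ln q}{\ln(2+M)}+\frac1d\right).$$

*Proof.* See Appendix B.

## IV. Energy and Convergence Analysis

### A. Preliminaries

We first prove a converse in a larger model. The fading need not be Gaussian or independent across devices, and $U$ may carry information about it.

**Assumption 1.** The tuple $(U,\mathbf h_1,\dots,\mathbf h_M)$ is independent of the updates, the private randomness and the noise, and all $\mathbf h_{m,n}$ are nonzero almost surely. The law of this tuple does not change when any one process $\mathbf h_m$ is replaced by $-\mathbf h_m$.

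The model of Section II satisfies this assumption. It still does if $U$ reveals every $\mathbf h_m$ up to its sign. We measure how closely the channel directions are aligned by

$$\Lambda_n=\left\|\sum_{m=1}^M\frac{\mathbf h_{m,n}\mathbf h_{m,n}^*}{\|\mathbf h_{m,n}\|^2}\right\|\in[1,M].$$

### B. Minimum Energy

**Theorem 3.** *Under Assumption 1, every scheme satisfies, for every $\delta\in(0,1)$,*

$$\ln\frac1D\le\frac1{(1-\delta)Md}\sum_{m,n}\mathbb E\left[\|\mathbf h_{m,n}\|^2|x_{m,n}|^2\ln\frac{4\Lambda_n}{\delta}\right].\tag{5}$$

*Proof.* See Appendix C.

We now return to the model of Section II and define

$$\bar\Lambda=\min\left\{M,\ 4\big(1+\sqrt{M/K}\big)^2\right\},\qquad G=\min_{0<\delta<1}\frac{\ln(4\bar\Lambda/\delta)}{1-\delta}.$$

Taking $\delta=1/2$ shows that $G\le14\ln(2+M/K)$. Moreover, $G\sim\ln(M/K)$ as $M/K\to\infty$.

**Corollary 1.** *Every blind scheme with $D<1$ satisfies*

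$$D\ge e^{-GK\mathcal E}\qquad\text{and}\qquad K\mathcal E\ge\frac{(1-D)^2}{48d}.$$

*In particular, $\mathcal E_{\rm orth}(D)/\mathcal E^*(D)\le G/2$.*

*Proof.* See Appendix F.

Together with Section III, this gives the main result.

**Theorem 4.** *For every $D\in(0,1)$, there are positive constants $c_D$ and $C_D$ such that, for all $M$, $K$, $d$ and every fading correlation,*

$$c_D\le K\,\mathcal E^*(D)\,\min\{d,\ \ln(2+M/K)\}\le C_D.\tag{6}$$

*Suppose further that $M/K\to\infty$ and $d/\ln(M/K)\to\infty$, and that either $K\to\infty$ or the fading is independent across channel uses. Then*

$$\ln\frac1D-o(1)\ \le\ K\,\mathcal E^*(D)\ln\frac MK\ \le\ 2\left(\frac1D-1\right)+o(1).\tag{7}$$

*Proof.* See Appendix G.

**Remark 3.** The ratio of the two limits in (7) tends to two as $D\to1$. For $K=1$ and $d\ge\ln M$, the energy is of order $1$ with orthogonal access, of order $1/\ln M$ with blind superposition, and of order $1/M$ with CSIT and truncated channel inversion. By Theorem 3, withholding one sign from each device is enough to reduce the gain from order $M$ to at most order $\ln M$.

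### C. Convergence Rate

Consider the loss $F(\boldsymbol\theta)=\frac12\mathbb E\|\boldsymbol\theta-\mathbf u\|^2$, where $\mathbf u\sim\mathcal N(\boldsymbol\theta^*,I_d)$ and $\boldsymbol\theta^*\in[-1,1]^d$ is unknown. This loss is $1$-smooth and $1$-strongly convex. Let $F^*$ be its minimum.

Training lasts $T$ rounds, and the channels are independent across rounds. Before each round, the PS may broadcast any function of its past observations. Each device then draws $B$ fresh samples and transmits any randomized function of these samples and the broadcasts. This includes local SGD with any compression and channel code, provided that the devices retain nothing about their samples from earlier rounds.

**Corollary 2.** *Suppose that, for every $\boldsymbol\theta^*$, the energy per device and per entry, averaged over the rounds, is at most $\mathcal E$. Then the final model satisfies*

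$$\sup_{\boldsymbol\theta^*}\ \big(\mathbb E[F(\boldsymbol\theta(T))]-F^*\big)\ \ge\ \frac{d/2}{BMT\,(1-e^{-GK\mathcal E})+\pi^2}.$$

*Proof.* See Appendix H.

**Remark 4.** Error-free links achieve $d/(2BMT)$. To stay within a constant factor of this rate as $T\to\infty$, such an algorithm needs $K\mathcal E=\Omega(1/\ln(2+M/K))$.

## V. Numerical Evaluation

The bounds are explicit and can be evaluated without simulation. Using $\bar\Lambda\le M$ and $\delta=0.1$ in Corollary 1 gives the following limits, which hold for every $K$, $d$ and $D$.

| Number of devices $M$ | $20$ | $10^3$ | $10^6$ |
|---|---|---|---|
| Upper bound on $\mathcal E_{\rm orth}/\mathcal E^*$ | $3.8$ | $5.9$ | $9.8$ |

Thus even a million blind devices save less than 10 dB relative to (2).

For the achievable side, take $M=10^6$, $K=1$, $D=1/2$, fast fading and $d\to\infty$. Theorem 1 with $t_p=3.9$, for which $Mp\approx24$, gives $\mathcal E^*\le0.27$, whereas $\mathcal E_{\rm orth}\approx0.347$. The guaranteed gain is therefore modest at practical network sizes.

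## VI. Conclusions

We have determined the order of the minimum energy of blind over-the-air aggregation for every number of devices, number of antennas, model dimension and fading correlation. For large models and many devices per antenna, superposition saves a factor of order $\ln(M/K)$, and no code saves more.

Some questions are not settled here. The constants in (7) do not match. The achievable gain is proved for independent updates, and our analysis does not extend it to strongly aligned ones. The converse concerns energy, so it does not give the minimum bandwidth at high signal-to-noise ratio. It also excludes feedback during the transmission of an update.

## Appendix A: Proof of Theorem 1

We first bound $\eta$. Write $a=g/\sqrt{g^2+R}$, where $g\sim\mathcal N(0,1)$ and $R$ is an independent chi-squared variable with $d-1$ degrees of freedom. By Markov's inequality, the event $\{g\ge t_p,\ R\le2d\}$ has probability at least $p$. Hence $\eta\ge\kappa\ge t_p/\sqrt{t_p^2+2d}$, that is,

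$$\frac1{d\eta^2}\le\frac1{t_p^2}+\frac2d.\tag{8}$$

Given $\mathbf a_n$, the variables $b_{m,n}$, $m\in[M]$, are independent Bernoulli$(p)$. Thus $\Gamma_n=\sum_mb_{m,n}/(Mp)$ has mean $1$ and variance at most $1/(Mp)$. Given the channel inputs, $\mathbf y_n\sim\mathcal{CN}(0,(1+\Gamma_n)I_K)$. Therefore $\mathbb EV_n=2$ and

$$\mathbb E(V_n-2)^2=\frac{\mathbb E(1+\Gamma_n)^2}{K}+\operatorname{Var}(\Gamma_n)\le\frac4K+\frac2{Mp}.\tag{9}$$

Now condition on all updates $\mathbf w$ and all channels $\mathbf h$. The terms of (3) are then independent. The random phases remove the products of different devices' signals from the mean of $V_n$. Rotational symmetry gives $\mathbb E[\mathbf a_nb_{m,n}\mid\mathbf w]=p\eta\,\mathbf v_m$. It follows that

$$\mathbb E[\tilde{\mathbf s}\mid\mathbf w,\mathbf h]=\sqrt d\sum_m\gamma_m\mathbf v_m .$$

The $\mathbf v_m$ are independent and centered, and $\mathbb E\gamma_m=1$. By (8) and (9),

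$$\mathbb E\|\tilde{\mathbf s}\|^2\le Md(1+\upsilon)+\frac{M^2d}{N\eta^2}\left(\frac4K+\frac2{Mp}\right)\le Md(1+\sigma^2).$$

For a nonnegative variable $Z$, Hölder's inequality gives

$$\mathbb EZ\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}.\tag{10}$$

Thus $\mathbb E\|\mathbf w_m\|\ge d/\sqrt{d+2}$, and $\mathbb E\langle\tilde{\mathbf s},\mathbf s\rangle=M\sqrt d\,\mathbb E\|\mathbf w_1\|\ge Md(1-1/d)$. Consequently,

$$D\le1-\frac{2(1-1/d)}{1+\sigma^2}+\frac1{1+\sigma^2}=\frac{\sigma^2+2/d}{1+\sigma^2}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

Fix a block. Let $N_k$ be the number of devices with label $k$, and let $\Delta_k=T_k-N_k$. Note that $\lambda/q<M/J\le\lambda$.

If $N_k=0$, then $T_k=1$ with probability $e^{-\kappa'}$. If $N_k=1$, then $T_k=0$ with probability at most $\kappa'/P$. If $N_k\ge2$, then $\Delta_k^2\le2N_k(N_k-1)$. Hence

$$\mathbb E\Delta_k^2\le e^{-\kappa'}+\frac MJ\,\frac{\kappa'}P+2\left(\frac MJ\right)^2 .$$

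The uniform labels and the random permutation make $(\Delta_k)_{k\in[J]}$ exchangeable, whatever the fading correlation. For each coordinate $i$, we have $\sum_kc_{k,i}=0$ and $\sum_kc_{k,i}^2\le J$. Therefore

$$\mathbb E\Big(\sum_kc_{k,i}\Delta_k\Big)^2=\big(\mathbb E\Delta_1^2-\mathbb E\Delta_1\Delta_2\big)\sum_kc_{k,i}^2\le2J\,\mathbb E\Delta_1^2 .$$

Let $D_q$ be the mean squared error of the scalar quantizer. The quantization errors of different devices are independent and centered, so the distortion is at most

$$2D_q+4\left(\frac{qe^{-\kappa'}}\lambda+\frac{\kappa'}P+2\lambda\right).$$

By martingale convergence, $D_q\to0$ along powers of two. Choosing $q$, $\lambda$, $\kappa'$ and $P$ in this order makes the bound at most $D$. Finally, $\mathcal E=P\lceil d/\ell\rceil/d\le P(1/\ell+1/d)$, and $\ell\ge\ln(2+M)/\ln q$. $\blacksquare$

## Appendix C: Proof of Theorem 3

Let $\psi(y)=(2\pi)^{-r/4}e^{-\|y\|^2/4}$ be the square root of the standard Gaussian density on $\mathbb R^r$. Consider a random pair $(w,X)$ with $w\sim\mathcal N(0,1)$ and $X\in\mathbb R^r$. Let $\mathcal H$ be the real Hilbert space of square-integrable functions of $(w,X)$, on which $w$ acts by multiplication. For each $y$, the random variable $\psi(y-X)$ is an element of $\mathcal H$. Define

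$$\mathcal Q(w,X)=\inf_A\int\|(w-A)\psi(y-X)\|^2\,dy,\tag{11}$$

where $A$ ranges over the bounded antisymmetric operators on $\mathcal H$.

The squared modulus of the unitary Fourier transform of $\psi$ is the density of $\xi\sim\mathcal N(0,I_r/4)$. Extending $A$ linearly to complex functions, Plancherel's theorem gives

$$\int\|(w-A)\psi(y-X)\|^2\,dy=\mathbb E_\xi\big\|(w-A)e^{-j\langle\xi,X\rangle}\big\|^2.\tag{12}$$

In particular, if $X$ lies in a fixed subspace, then $\mathcal Q$ may be computed in orthonormal coordinates of that subspace.

**Lemma 1.** *Let $(w_m,X_m)$, $m\in[M]$, be independent pairs as above. Let $Y=\sum_m\epsilon_mX_m+Z$, where the uniform signs $\epsilon_m$ and the noise $Z\sim\mathcal N(0,I_r)$ are independent of each other and of the pairs. Every estimate of $W=\sum_mw_m$ from $(Y,\epsilon)$ has mean squared error at least $\sum_m\big(1-\mathcal Q(w_m,X_m)\big)$.*

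*Proof.* See Appendix D.

**Lemma 2.** *Let $\mathbf w\sim\mathcal N(0,I_d)$ and $X=\bar X+\zeta$, where $\mathbb E\|\bar X\|^2<\infty$. Suppose that $\zeta$ is independent of $(\mathbf w,\bar X)$ and has independent entries $\zeta_l\sim\mathcal N(0,\beta_l)$ with $\beta_l>0$. Then*

$$\sum_{i=1}^d\ln\frac1{1-\mathcal Q(w_i,X)}\le\frac12\sum_{l=1}^r\mathbb E[\bar X_l^2]\,\ln\left(2+\frac4{\beta_l}\right).$$

*Proof.* See Appendix E.

We may assume that the right side of (5) is finite. Draw independent uniform signs $\epsilon_m$, reveal them to the PS, and put $\bar{\mathbf h}_m=\epsilon_m\mathbf h_m$. By Assumption 1, $(U,\bar{\mathbf h})$ is independent of $\epsilon$. Condition on $(U,\bar{\mathbf h})$. The devices are then independent, the quantities $\Lambda_n$ and $\|\mathbf h_{m,n}\|$ are fixed, and $\mathbf h_m=\epsilon_m\bar{\mathbf h}_m$.

Next, we assign a small share of the receiver noise to each device. Let $\mathbf e_{m,n}=\bar{\mathbf h}_{m,n}/\|\bar{\mathbf h}_{m,n}\|$. Without changing the joint law of the original variables, we may write

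$$\mathbf z_n=\sqrt{1-\delta}\,\mathbf z_n'+\sqrt{\delta/\Lambda_n}\sum_m\epsilon_m\mathbf e_{m,n}\zeta_{m,n}+\mathbf z_n''.$$

Here $\mathbf z_n'\sim\mathcal{CN}(0,I_K)$, $\zeta_{m,n}\sim\mathcal{CN}(0,1)$ and $\mathbf z_n''\sim\mathcal{CN}\big(0,\delta(I_K-\Lambda_n^{-1}\sum_m\mathbf e_{m,n}\mathbf e_{m,n}^*)\big)$ are all independent. The last covariance is positive semidefinite by the definition of $\Lambda_n$.

Reveal $\mathbf z''$ to the PS, subtract it, multiply the result by $\sqrt{2/(1-\delta)}$, and identify $\mathbb C^{KN}$ with $\mathbb R^{2KN}$. The observation now has the form in Lemma 1, and the $n$-th block of $X_m$ is

$$\sqrt{\frac2{1-\delta}}\left(\|\mathbf h_{m,n}\|\,x_{m,n}+\sqrt{\delta/\Lambda_n}\;\zeta_{m,n}\right)\mathbf e_{m,n}.$$

Thus $X_m$ lies in a fixed real subspace of dimension $2N$. In this subspace Lemma 2 applies, with $\beta=\delta/((1-\delta)\Lambda_n)$ for both coordinates of channel use $n$. Since $\Lambda_n\ge1$, we have $2+4/\beta\le4\Lambda_n/\delta$. Therefore

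$$\sum_i\ln\frac1{1-\mathcal Q(w_{m,i},X_m)}\le\frac1{1-\delta}\sum_n\|\mathbf h_{m,n}\|^2\,\mathbb E\big[|x_{m,n}|^2\mid U\big]\ln\frac{4\Lambda_n}\delta.\tag{13}$$

Apply Lemma 1 to each coordinate $i$ of the sum. The conditional distortion is at least

$$\frac1{Md}\sum_{m,i}\big(1-\mathcal Q(w_{m,i},X_m)\big)\ \ge\ \exp\left(-\frac1{Md}\sum_{m,i}\ln\frac1{1-\mathcal Q(w_{m,i},X_m)}\right).$$

Substituting (13), averaging over $(U,\bar{\mathbf h})$ and applying Jensen's inequality proves (5). $\blacksquare$

## Appendix D: Proof of Lemma 1

For each $m$, fix a bounded antisymmetric operator $A_m$ on the space $\mathcal H_m$ of the pair $(w_m,X_m)$. By independence, the square-integrable functions of all the pairs form the space $\bigotimes_m\mathcal H_m$. Let $A=\sum_mA_m$, where $A_m$ acts on the $m$-th factor.

Fix $\epsilon$, and put $\Psi_y=\psi(y-\sum_m\epsilon_mX_m)$. The density of $Y$ is $p(y)=\|\Psi_y\|^2$. Since $\Psi_y$ is real and $A$ is antisymmetric, $\langle\Psi_y,A\Psi_y\rangle=0$. Bayes' rule therefore gives

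$$p(y)\,\mathbb E[W\mid Y=y,\epsilon]=\langle\Psi_y,W\Psi_y\rangle=\langle\Psi_y,(W-A)\Psi_y\rangle .$$

Write $\Phi_m(\xi)=e^{-j\langle\xi,X_m\rangle}$, which is a unit vector. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int p(y)\,\mathbb E[W\mid Y=y,\epsilon]^2\,dy\le\int\|(W-A)\Psi_y\|^2dy=\mathbb E_\xi\Big\|(W-A)\bigotimes_m\Phi_m(\epsilon_m\xi)\Big\|^2.$$

Define $c_m(\xi)=\langle\Phi_m(\xi),(w_m-A_m)\Phi_m(\xi)\rangle$. The last squared norm equals

$$\sum_m\|(w_m-A_m)\Phi_m(\epsilon_m\xi)\|^2+\sum_{m\ne m'}\overline{c_m(\epsilon_m\xi)}\;c_{m'}(\epsilon_{m'}\xi).\tag{14}$$

We have $\langle\Phi_m,w_m\Phi_m\rangle=\mathbb Ew_m=0$. The antisymmetry of $A_m$ then gives

$$c_m(\xi)=2j\,\big\langle\cos\langle\xi,X_m\rangle,\ A_m\sin\langle\xi,X_m\rangle\big\rangle ,$$

which is an odd function of $\xi$. Each cross term in (14) is therefore proportional to $\epsilon_m\epsilon_{m'}$, and it vanishes when we average over the signs.

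The law of $\xi$ is symmetric, so the average of the $m$-th diagonal term is given by (12). Taking the infimum over each $A_m$ yields

$$\mathbb E\big[\mathbb E[W\mid Y,\epsilon]^2\big]\le\sum_m\mathcal Q(w_m,X_m).$$

Subtracting this from $\mathbb EW^2=M$ proves the lemma. $\blacksquare$

## Appendix E: Proof of Lemma 2

We regard the unit vector $\psi_X=\psi(\cdot-X)\in L^2(\mathbb R^r)$ as a quantum state. Let $\rho=\mathbb E[\psi_X\psi_X^*]$, and let $\rho_V=\mathbb E[\psi_X\psi_X^*\mid V]$ for a random variable $V$. Write $S(\rho)=-\operatorname{tr}\rho\ln\rho$ and $S(\rho\|\rho')=\operatorname{tr}\rho(\ln\rho-\ln\rho')$. We use the following standard facts, which hold on separable Hilbert spaces [23], [24].

1. The entropy is concave and unitarily invariant.
2. The relative entropy is nonnegative and jointly convex.
3. (Holevo's bound.) If $\hat V$ is the outcome of a fixed measurement of $\psi_X$, then $I(V;\hat V)\le\mathbb E\,S(\rho_V\|\rho)$.

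*Step 1: One entry.* Fix $i$ and write $w=w_i$. The kernel $\psi(y-X)$ is a unit vector in $\mathcal H\otimes L^2(\mathbb R^r)$. Let $\sum_k\sqrt{\lambda_k}\,f_k\otimes g_k$ be its real singular value decomposition. Complete $\{f_k\}$ to an orthonormal basis of $\mathcal H$, with $\lambda_k=0$ for the added vectors.

If $\lambda_l>0$, then $f_l=\langle\psi_X,g_l\rangle/\sqrt{\lambda_l}$ is bounded. Hence $w_{kl}=\mathbb E[wf_kf_l]$ is defined whenever $\lambda_k+\lambda_l>0$. All sums and nonzero matrix entries below are restricted to such pairs. Since $\sum_l\lambda_lf_l^2=1$ almost surely, we have $\sum_{k,l}\lambda_lw_{kl}^2=\mathbb Ew^2=1$. For $R\le\infty$, put

$$Q_R=\sum_{k,l\le R}\frac{2\lambda_k\lambda_l}{\lambda_k+\lambda_l}\,w_{kl}^2 .$$

For finite $R$, take $A_{kl}=w_{kl}(\lambda_l-\lambda_k)/(\lambda_l+\lambda_k)$ if $k,l\le R$, and $A_{kl}=0$ otherwise. The integral in (11) equals $\sum_{k,l}\lambda_l(w_{kl}-A_{kl})^2$, and its terms are bounded by $4\lambda_lw_{kl}^2$. By dominated convergence, as $R\to\infty$ it tends to

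$$\sum_{k,l}\frac{4\lambda_k^2\lambda_l}{(\lambda_k+\lambda_l)^2}\,w_{kl}^2=Q_\infty ,$$

where we symmetrized in $k$ and $l$. Thus $\mathcal Q(w,X)\le Q_\infty$.

Next, measure on $\psi_X$ the finite-rank symmetric operator

$$O=\sum_{k,l\le R,\ \lambda_k\lambda_l>0}\frac{2\sqrt{\lambda_k\lambda_l}}{\lambda_k+\lambda_l}\,w_{kl}\,g_kg_l^* .$$

The outcome $\hat w$ satisfies $\mathbb E[w\hat w]=\mathbb E[w\langle\psi_X,O\psi_X\rangle]=Q_R$ and $\mathbb E\hat w^2=\mathbb E\|O\psi_X\|^2=Q_R$. Hence $\mathbb E(w-\hat w)^2=1-Q_R$. The Gaussian rate-distortion bound gives $I(w;\hat w)\ge\frac12\ln\frac1{1-Q_R}$. Applying Holevo's bound and letting $R\to\infty$, we obtain

$$\frac12\ln\frac1{1-\mathcal Q(w_i,X)}\le\mathbb E\,S(\rho_{w_i}\|\rho).\tag{15}$$

*Step 2: Entropy and energy.* Let $\omega=\mathbb E[\psi_\zeta\psi_\zeta^*]$ and $\nu_l=\sqrt{1+\beta_l}$. A Gaussian integral shows that the kernel of $\omega$ is proportional to

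$$\prod_l\exp\left(-\frac{(y_l+y_l')^2}{8\nu_l^2}-\frac{(y_l-y_l')^2}8\right).$$

By Mehler's formula, the eigenfunctions of the $l$-th factor are the Hermite functions of $y_l/\sqrt{2\nu_l}$. Its eigenvalues are geometric with ratio $(\nu_l-1)/(\nu_l+1)$. Thus $S(\omega)<\infty$ and

$$-\ln\omega=\text{const}+\sum_l\left(\frac{y_l^2}{4\nu_l}-\nu_l\frac{\partial^2}{\partial y_l^2}\right)\ln\frac{\nu_l+1}{\nu_l-1}.$$

The state $\rho$ is the average of the translates of $\omega$ by $\bar X$. Such a translation increases the mean of $y_l^2$ by $\bar X_l^2$ and leaves the derivative terms unchanged. Since $S(\rho\|\omega)\ge0$,

$$S(\rho)\le-\operatorname{tr}\rho\ln\omega=S(\omega)+\sum_l\frac{\mathbb E[\bar X_l^2]}{4\nu_l}\ln\frac{\nu_l+1}{\nu_l-1}<\infty.\tag{16}$$

Each $\rho_{\mathbf w}$ is also an average of translates of $\omega$, so $S(\rho_{\mathbf w})\ge S(\omega)$.

*Step 3: All entries.* The entries of $\mathbf w$ are independent. Hence $\rho_{w_i}=\mathbb E[\rho_{w_{\le i}}\mid w_i]$ and $\rho=\mathbb E[\rho_{w_{<i}}\mid w_i]$. By joint convexity,

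$$\mathbb E\,S(\rho_{w_i}\|\rho)\le\mathbb E\,S(\rho_{w_{\le i}}\|\rho_{w_{<i}})=\mathbb E\,S(\rho_{w_{<i}})-\mathbb E\,S(\rho_{w_{\le i}}).$$

These entropies are finite by (16) and concavity. Their sum over $i$ telescopes to $S(\rho)-\mathbb E\,S(\rho_{\mathbf w})\le S(\rho)-S(\omega)$. This step does not require the $d$ measurements of Step 1 to be jointly realizable.

The lemma now follows from (15) and (16), because $\nu_l\ge1$ and $(\nu_l+1)/(\nu_l-1)=(\nu_l+1)^2/\beta_l\le2+4/\beta_l$. $\blacksquare$

## Appendix F: Proof of Corollary 1

Fix $n$. Let $H$ be the $K\times M$ channel matrix, and let $\hat H$ be obtained by normalizing its columns, so that $\Lambda_n=\|\hat H\|^2$. The column norms are independent of $\hat H$, and the inputs are independent of $H$. Each summand in (5) therefore equals $K\,\mathbb E|x_{m,n}|^2\;\mathbb E\ln(4\Lambda_n/\delta)$.

By (10), $\mathbb E\|\mathbf h_{m,n}\|\ge\sqrt{K/2}$. A real standard Gaussian $K\times M$ matrix has expected norm at most $\sqrt K+\sqrt M$ [25], so $\mathbb E\|H\|\le\sqrt2(\sqrt K+\sqrt M)$. Since $\mathbb E[H\mid\hat H]=\hat H\,\mathbb E\|\mathbf h_{m,n}\|$, Jensen's inequality gives $\mathbb E\|\hat H\|\le2(1+\sqrt{M/K})$. Hence $\mathbb E\ln\Lambda_n\le\ln\bar\Lambda$, and the first bound follows.

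For the second bound, use in (12) the operator $Af=w\,\mathbb Ef-\mathbb E[wf]$. It is antisymmetric, has norm one, and satisfies $(w-A)1=0$. Put $\Phi=e^{-j\langle\xi,X\rangle}$. Using $(w-A)\Phi=(w-A)(\Phi-1)$, $\mathbb E(w^2+1)^2=6$ and $|\Phi-1|^4\le4\langle\xi,X\rangle^2$, we get

$$\mathcal Q(w,X)\le2\,\mathbb E\big[(w^2+1)|\Phi-1|^2\big]\le\sqrt{24\,\mathbb E\|X\|^2}.$$

Now repeat the reduction to Lemma 1 in Appendix C with $\delta=0$. The average of $\|X_m\|^2$ over the devices and all randomness is $2K\mathcal Ed$. By Jensen's inequality, $1-D\le\sqrt{48K\mathcal Ed}$. $\blacksquare$

## Appendix G: Proof of Theorem 4

The lower bounds in (6) and (7) follow from Corollary 1 and the stated properties of $G$.

For the upper bound in (6), let $L=\min\{d,\ln(2+M/K)\}$ and $p=K/M$. Since $t_p^2\sim2\ln(1/p)$, there is $L_0\ge8/D$, depending only on $D$, such that $L\ge L_0$ implies $p<1/4$ and $t_p^2\ge L$. We distinguish three cases.

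- **$L<L_0$.** Send each entry uncoded in its own channel use. The distortion is $\mathbb E[(1+2\mathcal E\|\mathbf h_{m,n}\|^2)^{-1}]$. By convexity, this is at most $\mathbb E[(1+2K\mathcal E|h|^2)^{-1}]$ with $h\sim\mathcal{CN}(0,1)$. It is at most $D$ once $K\mathcal E$ exceeds a constant that depends only on $D$.
- **$K<8/D$.** Theorem 2 gives $K\mathcal E^*(D)\le8P(1+\ln q)/(DL)$.
- **$L\ge L_0$ and $K\ge8/D$.** Apply Theorem 1 with $N=\lceil36Md/(DKL)\rceil$. Then $36/(DL)\le K\mathcal E\le72/(DL)$. Moreover, $\sigma^2\le D/8+D/2$ and $2/d\le D/4$, so the distortion is at most $D$.

For the upper bound in (7), fix $\alpha>2(1/D-1)$. Apply Theorem 1 with $p=(K/M)\ln(M/K)$ and $N=\lceil\alpha Md/(K\ln(M/K))\rceil$. Then $N\to\infty$, $\upsilon\to0$, $K\mathcal E\ln(M/K)\to\alpha$ and $\sigma^2\to2/\alpha$. The distortion bound tends to $2/(2+\alpha)<D$. $\blacksquare$

## Appendix H: Proof of Corollary 2

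Fix $\boldsymbol\theta^*$. Let $\mathbf w_m(t)=B^{-1/2}\sum(\mathbf u-\boldsymbol\theta^*)$, where the sum is over the samples of device $m$ in round $t$. Let $\mathbf s(t)=\sum_m\mathbf w_m(t)$, and let $\mathcal O_t$ denote everything the PS has observed by the end of round $t$.

The likelihood ratio of $\mathcal O_T$ is a conditional expectation of a Gaussian likelihood ratio. It is therefore positive and smooth in the parameter, and its score is $\sqrt B\sum_t\mathbb E[\mathbf s(t)\mid\mathcal O_T]$. Samples are not reused, so $\mathbb E[\mathbf s(t)\mid\mathcal O_T]=\mathbb E[\mathbf s(t)\mid\mathcal O_t]$. These terms are martingale differences.

Given $\mathcal O_{t-1}$, round $t$ is a blind scheme for the updates $\mathbf w_m(t)$, in which the remaining variation of the samples acts as private randomness. Let $\mathcal E_t$ be its conditional energy. Corollary 1, applied to the conditional mean estimate, gives

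$$\mathbb E\Big[\big\|\mathbb E[\mathbf s(t)\mid\mathcal O_t]\big\|^2\ \Big|\ \mathcal O_{t-1}\Big]\le Md\,\big(1-e^{-GK\mathcal E_t}\big).$$

By concavity, the trace of the Fisher information of $\mathcal O_T$ is at most $\bar I=BMTd\,(1-e^{-GK\mathcal E})$ for every $\boldsymbol\theta^*$.

The prior $\prod_i\cos^2(\pi\theta_i/2)$ on $[-1,1]^d$ has Fisher information $\pi^2$ per coordinate. The van Trees inequality [26] then shows that the average of $\mathbb E\|\boldsymbol\theta(T)-\boldsymbol\theta^*\|^2$ under this prior is at least $d^2/(\bar I+\pi^2d)$. Since $F(\boldsymbol\theta)-F^*=\frac12\|\boldsymbol\theta-\boldsymbol\theta^*\|^2$, the claim follows. $\blacksquare$

## References

[1] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," arXiv:2010.10030, 2020.

[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

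[3] A. M. Elshazly and A. Arafa, "Age-aware edge-blind federated learning via over-the-air aggregation," arXiv:2602.02469, 2026.

[4] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

[5] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[6] H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

[7] S. M. Azimi-Abarghouyi, "Occupancy-domain over-the-air computation," arXiv:2609.11289, 2026.

[8] G. Mergen and L. Tong, "Type based estimation over multiaccess channels," *IEEE Trans. Signal Process.*, 2006.

[9] M. Martinez-Gost and A. Pérez-Neira, "Type-based over-the-air computation," arXiv:2610.32343, 2026.

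[10] L. Qiao, Z. Gao, M. Boloursaz Mashhadi, and D. Gündüz, "Massive digital over-the-air computation for communication-efficient federated edge learning," arXiv:2405.15969, 2024.

[11] L. Qiao *et al.*, "MD-AirComp+: Adaptive quantization for blind massive digital over-the-air computation," arXiv:2602.18332, 2026.

[12] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[13] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[14] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

[15] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers, "Protection against reconstruction and its applications in private federated learning," arXiv:1812.00984, 2018.

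[16] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[17] A. Fujiwara and H. Imai, "A fibre bundle over manifolds of quantum channels and its application to quantum statistics," *J. Phys. A*, 2008.

[18] B. M. Escher, R. L. de Matos Filho, and L. Davidovich, "General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology," *Nature Physics*, 2011.

[19] S. D. Personick, "Application of quantum estimation theory to analog communication over quantum channels," *IEEE Trans. Inf. Theory*, 1971.

[20] A. Nayak, "Optimal lower bounds for quantum automata and random access codes," in *Proc. IEEE FOCS*, 1999.

[21] I. Kerenidis and R. de Wolf, "Exponential lower bound for 2-query locally decodable codes via a quantum argument," *J. Comput. Syst. Sci.*, 2004.

[22] A. Jain, D. Gündüz, S. R. Kulkarni, H. V. Poor, and S. Verdú, "Energy-distortion tradeoffs in Gaussian joint source-channel coding problems," *IEEE Trans. Inf. Theory*, 2012.

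[23] G. Lindblad, "Completely positive maps and entropy inequalities," *Commun. Math. Phys.*, 1975.

[24] A. S. Holevo, *Quantum Systems, Channels, Information*. De Gruyter, 2012.

[25] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[26] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
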